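\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{One-step corrected complex gradient descent for efficient estimation with an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator is constructed for regression models with an analytic likelihood (logistic, probit, Poisson, Gamma, etc.), bounded linear predictors and an arbitrary deterministic design. A gradient descent with random complex weights provides an initial guess, to which one Fisher scoring step is applied. If the maximal leverage $h$ of the $n$ observations satisfies $h\log n\le c_0$, every linear contrast is asymptotically normal with the Cram\'er--Rao variance, whatever the dimension and the conditioning of the design. The condition is optimal up to the value of $c_0$. In particular, logarithmically many observations per fixed effect are enough to remove the incidental parameter bias, in panels and on well-connected networks.
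\end{abstract}

\section{Introduction}

The one-step procedure \cite{LeCam} turns a cheap estimator into an efficient one with a single scoring step. Brouste and Esstafa \cite{BE23} start it from a projected stochastic gradient descent, for identically distributed observations and a fixed number of parameters. They name generalized linear models as the next target. In large applications of these models the number $p$ of parameters grows with the sample size $n$, typically because of categorical variables with many levels. The maximum likelihood estimator (MLE) and the usual one-step estimators can then have a bias much larger than their standard deviation. This is the incidental parameter problem \cite{NS48}.

For least squares, the good designs were identified by Huber \cite{H73}: with non-Gaussian errors, all contrasts are asymptotically normal if and only if the maximal leverage $h$ tends to zero. For nonlinear estimating equations, the known conditions are much stronger. They include $hp^2\to0$ \cite{H73}, $hp^{3/2}\to0$ \cite{YM79} and, for an expansion which retains a bias term, $hn^{1/3}(\log n)^{2/3}\to0$ \cite{M89}. See \cite{H77,P88} for exponential families. Later progress, recalled in Section~\ref{sec:notations}, mostly concerns regular random designs or particular layouts of fixed effects.

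This paper determines how small the leverage must be for efficient estimation to be possible with every design. For analytic models with bounded linear predictors, the condition
$$h\log n\le c_0$$
is sufficient, and a one-step estimator computed in $O(\log n)$ passes over the data attains the Cram\'er--Rao bound in all directions. If $c_0$ is replaced by a large constant, there are logistic and probit regressions in which no estimator attains even the Cram\'er--Rao rate. To our knowledge, earlier results for general designs all require $h$ to be polynomially small in $p$ or $n$.

The new ingredient is the initial guess, which is complex valued. The observations receive random weights $\omega$ with $\Es\omega=1$ and $\Es\omega^j=0$ for all $j\ge2$. This cancels the bias of every holomorphic function of the initial guess, to all orders at once, and no bias term has to be computed. Several earlier ideas are used. Imaginary Gaussian noise of known variance removes bias in measurement error models \cite{NS02}. Estimating equations with real random weights belong to the bootstrap literature \cite{CB05}. Sample splitting for one-step estimators goes back at least to \cite{S86}, and separate folds for separate nuisance quantities are used in \cite{NR18}. The lower bound follows the moment matching method of \cite{LNS99,CL11}.

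Section~\ref{sec:notations} introduces the model and the known corrections. The estimator, its efficiency and the optimality of the condition are presented in Section~\ref{sec:main}. Section~\ref{sec:ex} treats Gamma samples, panels and networks. The proofs are in the appendices.

\section{Notations}\label{sec:notations}

Let $f(\cdot,\eta)$ be a family of densities indexed by $\eta$ in a neighborhood of a known compact convex set $\Lambda\subset\R^d$ with nonempty interior. The observations $Y_1,\dots,Y_n$, $n\ge2$, are independent, and $Y_i$ has density $f(\cdot,\eta_i)$ with
$$\eta_i=X_i\vartheta,\qquad \vartheta\in\Theta=\{u\in\R^p: X_iu\in\Lambda\text{ for all }i\}.$$
The $X_i$ are known deterministic $d\times p$ matrices (row vectors in the usual case $d=1$). The family and $\Lambda$ are fixed, whereas $n$, $p$ and the design are arbitrary. The matrix $G=\sum_iX_i^\top X_i$ is supposed invertible, and the leverages are
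$$h_i=\operatorname{tr}\big(X_iG^{-1}X_i^\top\big),\qquad h=\max_{i\le n}h_i .$$
Since $\sum_ih_i=p$, we have $h\ge p/n$.

Write $s(\eta,y)=\nabla_\eta\log f(y,\eta)$ for the score of the family and $\I(\eta)$ for its Fisher information. For the whole sample, these are
$$\nabla\ell_n(\vartheta)=\sum_{i=1}^nX_i^\top s(\eta_i,Y_i),\qquad \I_n=\sum_{i=1}^nX_i^\top\I(\eta_i)X_i .$$
The Cram\'er--Rao bound for a contrast $a^\top\vartheta$, $a\in\R^p\setminus\{0\}$, is
$$\sigma^2(a)=a^\top\I_n^{-1}a .$$
The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$ and $\preceq$ is the order on symmetric matrices. The Hermitian product $\langle\cdot,\cdot\rangle$ is linear in its first argument, and $\top$ is transposition without conjugation. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $p$, the design or $\vartheta$.

Two groups of results go beyond the range in which the MLE is correctly centered.

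\subsection{Random designs}

For identically distributed observations, plug-in estimators generally need $p^2/n\to0$. The jackknife relaxes this to $p^{3/2}/n\to0$, up to logarithms \cite{L24}. Higher-order corrections allow larger dimensions for smooth functionals of a mean, or of a parameter whose contrasts can already be estimated at rate $\sqrt n$ \cite{KL23,CK26}. For Gaussian covariates, the logistic MLE is understood when $p$ is proportional to $n$ \cite{SC19}. In nonlinear regression, dimension-free moment and derivative bounds such as those of \cite{L24} fail when the covariates are dummy variables.

\subsection{Fixed effects}

In a panel with $N$ individuals and $T$ periods, the MLE generally needs $N/T\to0$, and first-order corrections need $N/T^3\to0$ \cite{HN04}. Corrections of any fixed order are available \cite{WL96,DJ15,BJW24}, and they leave a bias which is a power of $1/T$. An iteration to infinite order is explored in \cite{DW23} for individual effects and discrete outcomes. Two-way effects are treated in \cite{FW16} for comparable $N$ and $T$, and general networks in \cite{JW19} for linear models. For fixed $T$, identification itself may fail \cite{C10}, although identified sets can shrink exponentially with $T$ \cite{CFHN13}.

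\section{One-step correction}\label{sec:main}

The assumptions bear only on the fixed family $f$. There is a bounded open set $\U\subset\C^d$ containing $\Lambda$ for which the following hold.

\begin{enumerate}
\item[A.1] Each function $s(\cdot,y)$ extends holomorphically to $\U$, and
$$\sup_{\eta\in\Lambda}\Es_\eta\sup_{\zeta\in\U}|s(\zeta,Y)|^3<\infty .$$

\item[A.2] On $\Lambda$, we have $\Es_\eta s(\eta,Y)=0$ and $\I(\eta)=\operatorname{Cov}_\eta s(\eta,Y)=-\Es_\eta\nabla s(\eta,Y)$. The matrix $\I(\eta)$ is positive definite and is a Lipschitz function of $\eta$.

\item[A.3] There is a statistic $B(y)\in[-1,1]^d$ whose mean $m(\eta)=\Es_\eta B(Y)$ extends holomorphically to $\U$, with $Dm(\eta)+Dm(\eta)^\top$ positive definite on $\Lambda$.
\end{enumerate}

They are checked for the usual models in Section~\ref{sec:ex}. Let $\Lambda_\rho$ be the closed $\rho$-neighborhood of $\Lambda$ in $\C^d$, which is convex. By compactness, we can fix $\rho,\lambda>0$ such that $\Lambda_{2\rho}\subset\U$ and
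\begin{equation}\label{eq:mono}
\re\langle Dm(\zeta)v,v\rangle\ge\lambda|v|^2,\qquad\zeta\in\Lambda_\rho,\ v\in\C^d .
\end{equation}
The Euclidean projection of $\C^d$ onto $\Lambda_\rho$ is denoted $\Pi$.

The initial guess uses two auxiliary variables for each observation, drawn independently across observations. The first is the weight $\omega_i=4\exp(\mathrm{i}\varphi_i)$, where $\varphi_i$ is independent of everything else and has density $(1+\frac12\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. By Cauchy's formula,
\begin{equation}\label{eq:nil}
\Es\,g(\omega_i)=g(0)+g'(0)
\end{equation}
for every $g$ which is continuous on the disc $\{|\omega|\le4\}$ and holomorphic inside it.

The second is a continuous version of $B(Y_i)$, introduced to obtain concentration inequalities. Given $Y_i$, draw $U_i$ from the density $2^{-d}(1+u^\top B(Y_i)/(2d))$ on $[-1,1]^d$ and put $V_i=6d\,U_i$. Then $\Es V_i=m(\eta_i)$.

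For a subsample $S\subset\{1,\dots,n\}$ and $z\in\C^p$, let
$$\Psi(z)=\sum_{i\in S}X_i^\top\Big[\omega_i\big(m(\Pi X_iz)-V_i\big)+\mu\big(X_iz-\Pi X_iz\big)\Big].$$
The initial guess $\hat z$ is the result of $\lceil\nu\log n\rceil$ iterations of the descent
\begin{equation}\label{eq:GD}
z_{t+1}=z_t-\gamma\,G^{-1}\Psi(z_t),\qquad z_0=0 .
\end{equation}
The fitted predictors are $\hat\zeta_i=\Pi X_i\hat z$, for all $i\le n$. The next proposition contains all that the correction needs.

\begin{prop}\label{prop:init}
Under A.3, there are positive constants $\mu,\gamma,\nu,c_0,C$, independent of $n$, $p$, the design and $\vartheta$, with the following property. If $h\log n\le c_0$ and if $S$ is a deterministic set with $\sum_{i\in S}X_i^\top X_i\succeq G/6$, then
\begin{enumerate}
\item[(i)] $\Es|a^\top(\hat z-\vartheta)|^2\le C\,a^\top G^{-1}a$ for all $a\in\R^p$;
\item[(ii)] $\Es\sum_{i=1}^n|X_i\hat z-\hat\zeta_i|^2\le Ch$;
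\item[(iii)] for all holomorphic $q_i:\U\to\C$ with $|q_i|\le L_i$, $q_i(\eta_i)=0$ and $\nabla q_i(\eta_i)=0$,
$$\Es\Big|\sum_{i=1}^nq_i(\hat\zeta_i)\Big|^2\le Ch\sum_{i=1}^nL_i^2 .$$
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\begin{remark}
Property (iii) is the reason for leaving the real line. Take $d=1$, $h$ of order $p/n$ and $q_i(\zeta)=(\zeta-\eta_i)^2$. For a real estimator with errors of the Cram\'er--Rao size, the terms are positive and their sum is of order $p$. For $\hat z$ they cancel, and the sum is of order at most $\sqrt p$.
\end{remark}

Now assign each observation, independently and uniformly at random, to one of three folds $S_1,S_2,S_3$. Let $\hat z^k$ and $\hat\zeta_i^k$ be computed from $S_k$. Let $\hat\eta_i^k$ be the point of $\Lambda$ nearest to $X_i\hat z^k$, and put $\widehat\I_k=\sum_{i=1}^nX_i^\top\I(\hat\eta^k_i)X_i$. With fold indices taken modulo $3$, the one-step estimator is
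\begin{equation}\label{eq:OS}
\vartheta_n^*=\re\sum_{k=1}^3\Big(\frac13\hat z^{k+1}+\delta_k\Big),\qquad
\delta_k=\widehat\I_{k+2}^{-1}\sum_{i\in S_k}X_i^\top s\big(\hat\zeta_i^{k+1},Y_i\big).
\end{equation}
It requires $O(\log n)$ passes over the data, $O(\log n)$ linear systems with the fixed matrix $G$, and three other linear systems. Here is the main result.

\begin{theorem}\label{thm:OS}
Under A.1--A.3, there are constants $c_0,C>0$ such that, for every design with $h\log n\le c_0$, every $\vartheta\in\Theta$ and every $a\neq0$,
\begin{equation}\label{eq:lin}
\Es\Big|a^\top(\vartheta^*_n-\vartheta)-a^\top\I_n^{-1}\nabla\ell_n(\vartheta)\Big|^2\le C\,h\,\sigma^2(a).
\end{equation}
Consequently,
\begin{equation}\label{eq:CR}
(1-C\sqrt h)\,\I_n^{-1}\preceq\Es\big[(\vartheta^*_n-\vartheta)(\vartheta^*_n-\vartheta)^\top\big]\preceq(1+C\sqrt h)\,\I_n^{-1},
\end{equation}
and the law of $a^\top(\vartheta_n^*-\vartheta)/\sigma(a)$ is within Wasserstein-$1$ distance $C\sqrt h$ of $\mathcal N(0,1)$. Along any sequence of such designs, parameters and contrasts with $n\to\infty$,
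$$\frac{a^\top(\vartheta_n^*-\vartheta)}{(a^\top\widehat\I_1^{-1}a)^{1/2}}\Longrightarrow\mathcal N(0,1).$$
\end{theorem}

The same correction applies to average effects $\tau=\sum_ig_i(\eta_i)$, where the known functions $g_i$ are holomorphic on $\U$, real on $\Lambda$ and bounded by $L_i$. Put $\hat a_k=\sum_iX_i^\top\nabla g_i(\hat\eta_i^k)$ and
$$\tau_n^*=\re\sum_{k=1}^3\Big(\frac13\sum_{i=1}^ng_i(\hat\zeta_i^{k+1})+\hat a_{k+2}^\top\delta_k\Big).$$

\begin{cor}\label{cor:avg}
Under the conditions of Theorem~\ref{thm:OS}, with $a=\sum_iX_i^\top\nabla g_i(\eta_i)$,
$$\Es\big|\tau_n^*-\tau-a^\top\I_n^{-1}\nabla\ell_n(\vartheta)\big|^2\le Ch\sum_{i=1}^nL_i^2 .$$
\end{cor}

\begin{proof}
Both statements are proved in Appendix~\ref{app:OS}.
\end{proof}

\begin{remark}
The estimator is randomized. By Jensen's inequality, \eqref{eq:lin} remains true for an average over several draws of the auxiliary variables, and for the non-randomized estimator $\Es[\vartheta_n^*\mid Y_1,\dots,Y_n]$.
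\end{remark}

The logarithm which separates Theorem~\ref{thm:OS} from Huber's condition cannot be removed, whatever the estimator.

\begin{theorem}\label{thm:LB}
Let $d=1$ and let $Y$ be binary with $\Ps_\eta(Y=1)=m(\eta)$, where $m$ is an analytic bijection from $\R$ onto $(0,1)$ with $m'>0$. There is $A>0$ such that, for every $\alpha\in(0,1/2)$, one can find a sequence of designs and contrasts with
$$n\to\infty,\qquad h\log n\to A/\alpha,\qquad\sup_{\vartheta\in\Theta}\sigma^2(a)\le C/n,$$
along which
$$\liminf\ \inf_{\hat\tau}\ \sup_{\vartheta\in\Theta}\Ps_\vartheta\Big(|\hat\tau-a^\top\vartheta|\ge\tfrac12n^{-\alpha}\Big)\ge\frac12 .$$
The infimum is over all estimators, randomized or not.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:LB}.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Families:} Consider a minimal exponential family $\exp(\eta^\top t(y)-b(\eta))$, with $\Lambda$ inside the interior of the natural parameter space. Its score $t(y)-\nabla b(\eta)$ satisfies A.1 and A.2. For A.3, take $B=M^{-1}t\,\mathbf 1_{\{|t|\le M\}}$. Its mean is a ratio of Laplace transforms, and
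$$M\,Dm(\eta)=\operatorname{Cov}_\eta\big(t\mathbf 1_{\{|t|\le M\}},t\big)\longrightarrow\nabla^2b(\eta)$$
uniformly on $\Lambda$ as $M\to\infty$. A large $M$ therefore works. This covers the logistic, multinomial, Poisson, Gamma and Gaussian families.

Binary models with a link as in Theorem~\ref{thm:LB}, such as probit and complementary log-log, satisfy the assumptions with $B(y)=y$. Location models with logistic, Student or Cauchy errors have scores which are bounded on a strip, and one can take $B(y)=\mathbf 1_{\{y>0\}}$.

\paragraph{Gamma samples:} The example of \cite{BE23}, with unknown shape and rate, corresponds to $X_i=I_2$ and $h=2/n$. Suppose instead that $N$ groups of size $T$ have a common shape and separate rates. Then $h=1/T+1/(NT)$. The shape is estimated efficiently, at rate $\sqrt{NT}$, as soon as $T\ge C\log N$.

\paragraph{Panels:} Let the predictor of individual $j$ at time $t$ be $\alpha_j+x_{jt}^\top\beta$, with a fixed number of bounded regressors. If $\tilde x_{jt}$ is $x_{jt}$ minus its time average, the leverage is
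$$\frac1T+\tilde x_{jt}^\top\Big(\sum_{j',t'}\tilde x_{j't'}\tilde x_{j't'}^\top\Big)^{-1}\tilde x_{jt}.$$
When the matrix in parentheses has its eigenvalues above $cNT$, we get $h\le C/T$. Hence $T\ge C\log N$ suffices for efficient inference on $\beta$, for instance in the fixed-effects probit model. No distribution is assumed for the $\alpha_j$.

\paragraph{Networks:} Let each observation be an edge $\{j,k\}$ of a connected simple graph with $N$ vertices, with predictor $\alpha_j-\alpha_k$ and $\alpha_1=0$. This includes the Bradley--Terry and Thurstone models and, for bipartite graphs, the Rasch model and unbalanced two-way layouts. Here $G$ is the reduced Laplacian, so $h_i$ is the effective resistance between the ends of edge $i$. Theorem~\ref{thm:OS} applies when these resistances are at most $c_0/\log n$. This holds on regular expanders of degree at least $C\log N$. It also holds when every edge lies in a clique of size $D\ge C\log N$, since then $h\le2/D$, however small the spectral gap is.

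\section{Conclusion}

For analytic regression models with bounded predictors, one scoring step from a complex initial guess attains the Cram\'er--Rao bound for every contrast and every design with $h\log n\le c_0$. No estimator has this property in binary regression if the constant is large.

The results are theoretical. The constant $c_0$ given by the proof is small, and no simulation is reported. Its optimal value remains open, as do dependent observations and unbounded predictors.

\appendix

\section{Initial guess estimator}\label{app:init}

\paragraph{Conventions:} The procedure is equivariant under linear changes of parameter. Replacing $X_i$ by $X_iG^{-1/2}$, we suppose in Appendices~\ref{app:init} and~\ref{app:OS} that $G=I_p$. Then $\|X_i\|\le\sqrt h$ and $|\vartheta|\le C\sqrt n$. For complex vectors $e,v_i$ and matrices $A_i$,
\begin{equation}\label{eq:frame}
\sum_i|X_ie|^2=|e|^2,\qquad\Big|\sum_iX_i^\top v_i\Big|^2\le\sum_i|v_i|^2,\qquad\Big\|\sum_iX_i^\top A_iX_i\Big\|\le\max_i\|A_i\| .
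\end{equation}
We also use the norm $|e|_X=\max_{i\le n}|X_ie|$, which satisfies $|e|_X\le\sqrt h\,|e|$.

The constant $c_0$ is chosen last, and no other constant depends on it. Since $n\ge2$ and $\exp(-c/h)\le n^{-c/c_0}$, we may suppose that $h$ and every quantity of the form $n^C\exp(-c/h)$ met below are smaller than any prescribed constant. The latter quantities may also be supposed smaller than $n^{-2}$, hence than $h$. An event is called \emph{rare} if its probability is at most $n^C\exp(-c/h)$.

Put $r_i=V_i-m(\eta_i)$. This vector is centered, independent of $\omega_i$, and lies in $[-7d,7d]^d$. Three classical tools are needed.

\begin{enumerate}
\item[T.1] Let the $A_i$ be independent centered complex $d\times d$ matrices with $\|A_i\|\le C$. For each fixed $t>0$, the event $\|\sum_iX_i^\top A_iX_i\|>t$ is rare. Indeed, the matrix Bernstein inequality \cite[Theorem 1.6]{T12} bounds its probability by $2p\exp(-t^2/(2v+2Rt/3))$. Here the bound $R$ on the summands and the matrix variance $v$ are at most $Ch$, and $p\le nh\le n$.

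\item[T.2] If $g$ is a complex $L$-Lipschitz function of $(\omega_i,r_i)_{i\in S}$ for the Euclidean metric, with local Lipschitz constant $|\nabla g|$, then
$$\Ps(|g-\Es g|>t)\le4\exp(-ct^2/L^2),\qquad\Es|g-\Es g|^2\le C\,\Es|\nabla g|^2 .$$
Indeed, the independent variables $\varphi_i$ and $U_i$ have densities between $1/2$ and $3/2$ with respect to the uniform law on an interval or a cube. By bounded perturbation and tensorization, their joint law satisfies a logarithmic Sobolev inequality with an absolute constant. This implies both bounds \cite[Chapter 5]{BGL14}.

\item[T.3] For any norm $\mathsf N$ on a Euclidean space, the Euclidean ball of radius $R$ is covered by $\exp(CR^2(\Es\,\mathsf N(Z))^2/t^2)$ balls of $\mathsf N$-radius $t$ centered in it, where $Z$ is standard Gaussian. This is the dual Sudakov inequality \cite[Section 3.3]{LT91}. On $\C^p=\R^{2p}$ we have $\Es|Z|_X\le C\sqrt{h\log n}$, since the $2dn$ real coordinates of the $X_iZ$ have variance at most $h$.
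\end{enumerate}

Let $\kappa=\lambda/24$. Let $\varepsilon\in(0,1)$ be a constant with $4\sqrt\varepsilon\le\rho$, small enough for \eqref{eq:jac} and \eqref{eq:small} below. The constants $C$ in the derivation of these two inequalities do not depend on $\varepsilon$.

\paragraph{Local root:} Relabel the observations so that $S=\{1,\dots,n'\}$. Let $\Xi$ be the set of all points $\xi=(\omega_i,r_i)_{i\in S}$ with $|\omega_i|\le4$ and $r_i\in[-7d,7d]^d$. In this paragraph $\xi$ is deterministic. With $D_i=Dm(\eta_i)$, define for $|e|_X\le\rho$
$$\Phi_\xi(e)=\sum_{i\in S}\omega_iX_i^\top\big(m(\eta_i+X_ie)-m(\eta_i)-r_i\big),\qquad W_\xi=\sum_{i\in S}(\omega_i-1)X_i^\top D_iX_i .$$
By \eqref{eq:frame}, the Jacobian $D\Phi_\xi(e)$ differs from $\sum_{i\in S}X_i^\top D_iX_i+W_\xi$ by at most $C|e|_X$ in norm. By \eqref{eq:mono} and the hypothesis on $S$, the Hermitian part of the first sum is at least $4\kappa I_p$. So, for $\varepsilon$ small,
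\begin{equation}\label{eq:jac}
\re\langle D\Phi_\xi(e)v,v\rangle\ge\kappa|v|^2\qquad\text{if }\|W_\xi\|\le2\kappa\text{ and }|e|_X\le2\varepsilon .
\end{equation}
For such $\xi$, the map $\Phi_\xi$ is thus $\kappa$-strongly monotone on the convex set $\{|e|_X\le2\varepsilon\}$. For $l=1,2$, consider the compact sets
$$\A_l=\big\{\xi\in\Xi:\ \|W_\xi\|\le l\kappa\text{ and }\Phi_\xi\text{ has a zero with }|e|_X\le l\varepsilon\big\}.$$
For $\xi\in\A_2$ this zero is unique, and we call it $e(\xi)$. For $\xi,\xi'\in\A_2$, strong monotonicity and \eqref{eq:frame} give
$$\kappa|e(\xi)-e(\xi')|\le|\Phi_{\xi'}(e(\xi))-\Phi_\xi(e(\xi))|\le C|\xi-\xi'| .$$
By Kirszbraun's theorem, $e(\cdot)$ extends to a $C$-Lipschitz map on the whole Euclidean space, and we keep the same name for the extension. It vanishes at the point where all $\omega_i=1$ and $r_i=0$. Hence $|e(\xi)|\le C\sqrt n$ on $\Xi$.

We claim the following stability property.
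\begin{equation}\label{eq:stab}
\begin{gathered}
\text{If $\xi\in\A_1$ and $\xi'\in\Xi$ differ only in one pair $(\omega_j,r_j)$,}\\
\text{then $\xi'\in\A_2$ and $|e(\xi')|_X<2\varepsilon$.}
\end{gathered}
\end{equation}
Indeed, $\|W_{\xi'}\|\le\kappa+Ch\le2\kappa$ and $|\Phi_{\xi'}(e(\xi))|\le C_1\sqrt h$ for some constant $C_1$. The Euclidean ball with center $e(\xi)$ and radius $2C_1\sqrt h/\kappa$ lies in $\{|e|_X\le\varepsilon+2C_1h/\kappa\}$, hence in $\{|e|_X<2\varepsilon\}$. On its boundary, $\re\langle\Phi_{\xi'}(e),e-e(\xi)\rangle>0$ by strong monotonicity. Brouwer's theorem gives a zero in the ball, which proves \eqref{eq:stab}.

In the situation of \eqref{eq:stab}, let $(\omega_j,r_j)$ vary while the other pairs stay fixed. By \eqref{eq:jac}, the holomorphic implicit function theorem and uniqueness, the root is holomorphic in $\omega_j$ on $\{|\omega_j|<4\}$. At $\omega_j=0$, neither the root $e_0$ nor the Jacobian $J_0$ at this root depends on $r_j$, and
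\begin{equation}\label{eq:der}
\frac{\partial e}{\partial\omega_j}\Big|_{\omega_j=0}=-J_0^{-1}X_j^\top\big(m(\eta_j+X_je_0)-m(\eta_j)-r_j\big)
\end{equation}
is an affine function of $r_j$.

\paragraph{Cancellation of the bias:} We return to the random variables $(\omega_i,r_i)$ and switch the noises on one at a time, as in Lindeberg's method. For $0\le j\le n'$, put
$$\xi^j=\big(\omega_i,\ r_i\mathbf 1_{\{i\le j\}}\big)_{i\in S},\qquad e^j=e(\xi^j),\qquad\pi_j=\Ps(\xi^j\notin\A_1).$$
The matrix $W=W_{\xi^j}$ does not depend on $j$. Let $F:\C^p\to\C$ be $L$-Lipschitz, and holomorphic on $\{|e|_X<2\varepsilon\}$.

Fix $j\ge1$ and condition on all the pairs other than $(\omega_j,r_j)$. With probability at least $1-\pi_{j-1}$, some value of the $j$-th pair completes the other pairs of $\xi^{j-1}$ to a point of $\A_1$. In that case $F(e(\cdot))$ is holomorphic in $\omega_j$ and continuous on the closed disc. By \eqref{eq:nil} and \eqref{eq:der}, its average over $\omega_j$ is an affine function of $r_j$. Since $r_j$ is centered and independent of $\omega_j$, the conditional means of $F(e^j)$ and $F(e^{j-1})$ are \emph{equal}. In the remaining case they differ by at most $CL$, because $|\xi^j-\xi^{j-1}|\le C$.

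Moreover, $\xi^0\in\A_1$ if and only if $\|W\|\le\kappa$, and then $e^0=0$. Summing over the steps gives
\begin{equation}\label{eq:tele}
|\Es F(e^j)-F(0)|\le CL\Big(\sqrt n\,\pi_0+\sum_{l<j}\pi_l\Big).
\end{equation}

It remains to bound the $\pi_j$. Each $X_ie^j$ is a $C\sqrt h$-Lipschitz function of the random pairs. By T.1, T.2 and a union bound, there is $\bar\pi=n^C\exp(-c/h)$ such that
$$\pi_0\le\bar\pi,\qquad\Ps\big(|e^j-\Es e^j|_X>\varepsilon/2\big)\le\bar\pi\quad\text{for all }j .$$
We show by induction that $\pi_j\le(j+1)\bar\pi$. Suppose that this holds up to $j-1$. Applying \eqref{eq:tele} to the coordinates of the linear maps $e\mapsto X_ie$ gives $|\Es e^j|_X\le Cn^2\bar\pi\le\varepsilon/2$. Thus $\Ps(|e^j|_X>\varepsilon)\le\bar\pi$. If $\xi^{j-1}\in\A_1$, then $\|W\|\le\kappa$, and $e^j$ is a zero of $\Phi_{\xi^j}$ by \eqref{eq:stab}. In that case $\xi^j\in\A_1$ unless $|e^j|_X>\varepsilon$. Hence $\pi_j\le\pi_{j-1}+\bar\pi$, which closes the induction.

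Write $\bar e=e^{n'}$ and $\Omega=\{\xi^{n'}\in\A_1\}$. We have proved that the complement of $\Omega$ is rare and that, for every $F$ as above,
\begin{equation}\label{eq:unb}
|\Es F(\bar e)-F(0)|\le L/n .
\end{equation}
On $\Omega$, we have $\|W\|\le\kappa$, $|\bar e|_X\le\varepsilon$ and $\Psi(\bar z)=0$, where $\bar z=\vartheta+\bar e$.

\paragraph{Convergence of the descent:} The weights may have negative real parts, so the monotonicity of $\Psi$ far from $\bar z$ needs a proof. We show that, for $\mu$ large and outside a rare event,
\begin{equation}\label{eq:glob}
\re\langle\Psi(\bar z+v),v\rangle\ge\kappa|v|^2\qquad\text{for all }v\in\C^p .
\end{equation}
Work on $\Omega$. Put $\zeta_i=X_i\bar z$ and $\Delta_i=X_iv$. Split $\Delta_i=\Delta_i'+\Delta_i''$, where $\Delta_i'=\Pi(\zeta_i+\Delta_i)-\zeta_i$. Since $\zeta_i\in\Lambda_\rho$, the properties of the projection give $|\Delta_i'|\le|\Delta_i|$ and $\re\langle\Delta_i'',\Delta_i\rangle\ge|\Delta_i''|^2$. With
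$$H(\zeta,\Delta)=\big\langle m(\Pi(\zeta+\Delta))-m(\zeta),\Delta\big\rangle,$$
subtracting $\Psi(\bar z)=0$ yields
\begin{equation}\label{eq:split}
\re\langle\Psi(\bar z+v),v\rangle\ge\re\sum_{i\in S}H(\zeta_i,\Delta_i)-\Big|\sum_{i\in S}(\omega_i-1)H(\zeta_i,\Delta_i)\Big|+\mu\sum_{i\in S}|\Delta_i''|^2 .
\end{equation}
By \eqref{eq:mono},
$$\re H(\zeta_i,\Delta_i)\ge\lambda|\Delta_i'|^2-C|\Delta_i'||\Delta_i''|\ge\tfrac34\lambda|\Delta_i|^2-C|\Delta_i''|^2 .$$
The first term on the right of \eqref{eq:split} is therefore at least $3\kappa|v|^2-C\sum_{i\in S}|\Delta_i''|^2$.

For the second term, put $\epsilon_1=\sqrt\varepsilon$ and $R_0=2\operatorname{diam}\Lambda_\rho$. Let $\chi:\R_+\to[0,1]$ be Lipschitz, equal to $1$ on $[2\epsilon_1,R_0]$ and to $0$ outside $[\epsilon_1,2R_0]$. The functions
$$k_i(\Delta)=\chi(|\Delta|)\big(H(\eta_i,\Delta)-\langle D_i\Delta,\Delta\rangle\big)$$
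are deterministic, uniformly Lipschitz, and vanish for $|\Delta|\le\epsilon_1$. Since $|\zeta_i-\eta_i|\le\epsilon_1^2$, we have three bounds.
\begin{itemize}
\item If $|\Delta_i|\ge\epsilon_1$, then $|H(\zeta_i,\Delta_i)-H(\eta_i,\Delta_i)|\le C\epsilon_1^2|\Delta_i|\le C\epsilon_1|\Delta_i|^2$.
\item If $|\Delta_i|\le2\epsilon_1$, the projection is inactive, and Taylor's formula gives $|H(\zeta_i,\Delta_i)-\langle D_i\Delta_i,\Delta_i\rangle|\le C\epsilon_1|\Delta_i|^2$.
\item If $|\Delta_i|\ge R_0$, then $|\Delta_i''|\ge|\Delta_i|/2$, so $|H(\zeta_i,\Delta_i)-\langle D_i\Delta_i,\Delta_i\rangle|\le C|\Delta_i''|^2$.
\end{itemize}
The first applies where $\chi\ne0$, and one of the other two applies where $\chi\neq1$. Since $|\omega_i-1|\le5$, we obtain for $\varepsilon$ small
\begin{equation}\label{eq:small}
|\omega_i-1|\,\big|H(\zeta_i,\Delta_i)-\langle D_i\Delta_i,\Delta_i\rangle-k_i(\Delta_i)\big|\le\frac\kappa2|\Delta_i|^2+C|\Delta_i''|^2 .
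\end{equation}
The quadratic terms $(\omega_i-1)\langle D_i\Delta_i,\Delta_i\rangle$ add up to $\langle Wv,v\rangle$, of modulus at most $\kappa|v|^2$. So \eqref{eq:glob} holds for a large constant $\mu$, provided that
\begin{equation}\label{eq:emp}
|K(v)|\le\frac\kappa2|v|^2\ \text{ for all }v,\qquad\text{where } K(v)=\sum_{i\in S}(\omega_i-1)k_i(X_iv).
\end{equation}

We prove \eqref{eq:emp} by a covering argument of the kind used in \cite{BLM89}. If $|v|\le\epsilon_1/\sqrt h$, then $K(v)=0$. Otherwise $R\le|v|\le2R$ for some $R=2^l\epsilon_1/\sqrt h$ with $l\ge0$. For a constant $t\le\epsilon_1/2$, T.3 provides at most $\exp(CR^2h\log n/t^2)$ points $v'$ with $|v'|\le2R$, one of which satisfies $|v-v'|_X\le t$.

Both $k_i(X_iv)$ and $k_i(X_iv')$ vanish unless $|X_iv|>\epsilon_1/2$, and this occurs for at most $16R^2/\epsilon_1^2$ indices. Hence $|K(v)-K(v')|\le CtR^2\le\kappa R^2/4$ for a suitable constant $t$. For each $v'$, we have $\sum_i|k_i(X_iv')|^2\le CR^2$, and Hoeffding's inequality gives
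$$\Ps\big(|K(v')|>\kappa R^2/4\big)\le4\exp(-cR^2).$$
Because $h\log n\le c_0$, the union over the points $v'$ has probability at most $4\exp(-cR^2/2)$. Summing over $l$ shows that the failure of \eqref{eq:emp} is rare. This proves \eqref{eq:glob}.

By \eqref{eq:frame}, $\Psi$ is $C_2$-Lipschitz on $\C^p$ for a constant $C_2\ge2\kappa$. With $\gamma=\kappa/C_2^2$, inequality \eqref{eq:glob} gives
$$|z_{t+1}-\bar z|^2\le(1-\gamma\kappa)|z_t-\bar z|^2 .$$
As $|\bar z|\le C\sqrt n$, a suitable $\nu$ ensures $|\hat z-\bar z|\le1/n$ outside a rare event. In all cases, and for every set $S$, the Lipschitz bound and $|\Psi(0)|\le C\sqrt n$ imply $|\hat z|\le n^C$. Therefore
\begin{equation}\label{eq:close}
\Es|\hat z-\vartheta-\bar e|^2\le2n^{-2}\le2h .
\end{equation}

\paragraph{End of the proof:} For $|a|=1$, \eqref{eq:unb} and T.2 give $\Es|a^\top\bar e|^2\le C$. With \eqref{eq:close}, this proves (i). It also gives $\Es|X_i\bar e|^2\le Ch$.

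The map $z\mapsto(X_iz-\Pi X_iz)_{i\le n}$ is $2$-Lipschitz. At $\vartheta+\bar e$ it vanishes on $\Omega$ and is always bounded by $C\sqrt n$. So (ii) follows from \eqref{eq:close}.

For (iii), normalize $\sum_iL_i^2=1$. Let $\chi_0:\C^d\to[0,1]$ be smooth, equal to $1$ on the ball of radius $\rho/2$ and to $0$ outside the ball of radius $\rho$. Put
$$F(e)=\sum_i\chi_0(X_ie)\,q_i(\eta_i+X_ie).$$
Then $F(0)=0$, and $F$ is holomorphic on $\{|e|_X<2\varepsilon\}$. Since $q_i$ vanishes to second order at $\eta_i$, Cauchy's estimates and \eqref{eq:frame} show that the real differential of $F$ satisfies
$$\|DF(e)\|^2\le C\sum_iL_i^2\min(|X_ie|^2,1).$$
In particular $F$ is $C$-Lipschitz. By \eqref{eq:unb} and the variance bound in T.2,
$$\Es|F(\bar e)|^2\le Cn^{-2}+C\sum_iL_i^2\,\Es|X_i\bar e|^2\le Ch .$$
Finally, $Q(z)=\sum_iq_i(\Pi X_iz)$ is $C$-Lipschitz, $Q(\vartheta+\bar e)=F(\bar e)$ on $\Omega$, and both $Q$ and $F$ are bounded by $\sqrt n$. Together with \eqref{eq:close}, this gives $\Es|Q(\hat z)|^2\le Ch$. \qed

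\section{One-step procedure}\label{app:OS}

With $G=I_p$, the matrices $\I_n$ and $\widehat\I_k$ always lie between $cI_p$ and $CI_p$. Take $|a|=1$, so that $c\le\sigma^2(a)\le C$, and put $b=\I_n^{-1}a$.

\paragraph{Linear expansion:} By T.1 with $A_i=(3\cdot\mathbf 1_{\{i\in S_k\}}-1)I_d$, all three folds satisfy the hypothesis of Proposition~\ref{prop:init} outside a rare event. Given any partition, the conditional second moment in \eqref{eq:lin} is at most $n^C$, by A.1 and $|\hat z^k|\le n^C$. The rare partitions thus contribute at most $h$.

We now condition on one of the other partitions, so that the three folds are independent. Fix $k$ and abbreviate
$$S=S_k,\quad\hat z=\hat z^{k+1},\quad\hat\zeta_i=\hat\zeta_i^{k+1},\quad\hat b=\widehat\I_{k+2}^{-1}a,\quad\I_S=\sum_{i\in S}X_i^\top\I(\eta_i)X_i .$$
Then $\hat b$, $\hat z$ and $(Y_i)_{i\in S}$ are independent, and $|\hat b|\le C$. Projections are contractions, so Proposition~\ref{prop:init}(i), applied to the rows of $X_i$, bounds $\Es|\hat\zeta_i-\eta_i|^2$ and $\Es|\hat\eta_i^{k+2}-\eta_i|^2$ by $Ch$. Since $\hat b-b=\widehat\I_{k+2}^{-1}(\I_n-\widehat\I_{k+2})b$, assumption A.2 and \eqref{eq:frame} give
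\begin{equation}\label{eq:b}
\Es|\hat b-b|^2\le C\sum_i|X_ib|^2\,\Es|\hat\eta_i^{k+2}-\eta_i|^2\le Ch .
\end{equation}

Let $M_i(\zeta)=\Es\,s(\zeta,Y_i)$. By A.1 and A.2, these functions are holomorphic and uniformly bounded on $\U$, with $M_i(\eta_i)=0$ and $DM_i(\eta_i)=-\I(\eta_i)$. The remainder in \eqref{eq:lin} is the average over $k$ of the real parts of
$$a^\top(\hat z-\vartheta)+3a^\top\delta_k-3\sum_{i\in S}(X_ib)^\top s(\eta_i,Y_i)=R_1+R_2+R_3+R_4,$$
where
\begin{align*}
R_1&=3\sum_{i\in S}\Big[(X_i\hat b)^\top\big(s(\hat\zeta_i,Y_i)-M_i(\hat\zeta_i)\big)-(X_ib)^\top s(\eta_i,Y_i)\Big],\\
R_2&=(a-3\I_S\hat b)^\top(\hat z-\vartheta),\\
R_3&=3\sum_{i\in S}(X_i\hat b)^\top\I(\eta_i)(X_i\hat z-\hat\zeta_i),\\
R_4&=3\sum_{i\in S}(X_i\hat b)^\top\big(M_i(\hat\zeta_i)+\I(\eta_i)(\hat\zeta_i-\eta_i)\big).
\end{align*}

Given $(\hat b,\hat z)$, the terms of $R_1$ are independent and centered. By Cauchy's estimates, $s(\cdot,y)$ is Lipschitz on $\Lambda_\rho$ with constant $C\sup_\U|s(\cdot,y)|$. Hence
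$$\Es|R_1|^2\le C\,\Es|\hat b-b|^2+C\sum_i\Es|X_i\hat b|^2\,\Es|\hat\zeta_i-\eta_i|^2\le Ch .$$
For the other three terms, condition on $\hat b$ and apply Proposition~\ref{prop:init}. Part (ii) gives $\Es|R_3|^2\le Ch$. Part (iii), with $L_i=C|X_i\hat b|$, gives $\Es|R_4|^2\le Ch$. Part (i) and \eqref{eq:b} give
$$\Es|R_2|^2\le C\,\Es|a-3\I_S\hat b|^2\le C|(\I_n-3\I_S)b|^2+Ch .$$
The mean of $|(\I_n-3\I_S)b|^2$ over all partitions is $2\sum_i|X_i^\top\I(\eta_i)X_ib|^2\le Ch$. This proves \eqref{eq:lin}.

\paragraph{Asymptotic normality:} The variable $b^\top\nabla\ell_n(\vartheta)$ is centered with variance $\sigma^2(a)$. So \eqref{eq:CR} follows from \eqref{eq:lin} and the triangle inequality in $L^2$. This variable is a sum of independent terms whose third absolute moments add up to at most $C\sum_i|X_ib|^3\le C\sqrt h$. The Berry--Esseen inequality for the Wasserstein-$1$ distance, combined with \eqref{eq:lin}, gives the announced bound.

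Finally, $h\le c_0/\log n\to0$ as $n\to\infty$. By \eqref{eq:b}, the ratio $a^\top\widehat\I_1^{-1}a/\sigma^2(a)$ tends to $1$ in probability. The studentized limit follows, and Theorem~\ref{thm:OS} is proved.

\paragraph{Average effects:} In Corollary~\ref{cor:avg}, normalize $\sum_iL_i^2=1$. Cauchy's estimates and \eqref{eq:frame} give $|a|+|\hat a_k|\le C$. The rare partitions are handled as before. Given any other partition,
$$\Es|\hat a_k-a|^2\le C\sum_iL_i^2\,\Es|\hat\eta_i^k-\eta_i|^2\le Ch .$$
Thus $\hat b=\widehat\I_{k+2}^{-1}\hat a_{k+2}$ is bounded, depends only on fold $k+2$, and satisfies $\Es|\hat b-b|^2\le Ch$. These are the only properties of $\hat b$ used for $R_1,\dots,R_4$, so the same bounds hold with $\hat a_{k+2}^\top\delta_k$ in place of $a^\top\delta_k$.

There is one additional term. With $q_i(\zeta)=g_i(\zeta)-g_i(\eta_i)-\nabla g_i(\eta_i)^\top(\zeta-\eta_i)$, it is
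$$\sum_ig_i(\hat\zeta_i)-\tau-a^\top(\hat z-\vartheta)=\sum_iq_i(\hat\zeta_i)-\sum_i\nabla g_i(\eta_i)^\top(X_i\hat z-\hat\zeta_i).$$
Its second moment is at most $Ch$ by parts (ii) and (iii) of Proposition~\ref{prop:init}. \qed

\section{Lower bound}\label{app:LB}

Let $g=m^{-1}$ and $J=m(\Lambda)$. Let $E_T$ be the error of best uniform approximation of $g$ on $J$ by polynomials of degree at most $T$. By Bernstein's theorem \cite[Chapter 7]{DL93}, $E_T^{1/T}\to0$ only if $g$ coincides on $J$ with an entire function. This is impossible, because $g$ is analytic and unbounded on $(0,1)$. So there are $A>0$ and infinitely many $T$ with $E_T\ge\exp(-AT)$.

For such a $T$, take $p=\lceil\exp(AT/\alpha)\rceil$ groups of $T$ observations, the predictor in group $j$ being $\vartheta_j$. Let $a^\top\vartheta=p^{-1}\sum_j\vartheta_j$. Then $\Theta=\Lambda^p$, $n=pT$ and $h=1/T$. It follows that
$$h\log n\to A/\alpha,\qquad\sigma^2(a)\le C/n,\qquad E_T\ge p^{-\alpha}\ge n^{-\alpha}.$$

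By the Hahn--Banach and Riesz theorems, there is a signed measure on $J$ of total variation $1$ which annihilates the polynomials of degree at most $T$ and gives $g$ the integral $E_T$. Its negative and positive parts each have mass $1/2$. Doubling them gives probability measures $\nu_0$ and $\nu_1$ with the same first $T$ moments. The numbers $\tau_l=\int g\,d\nu_l$ satisfy $\tau_1-\tau_0=2E_T$.

Under prior $l\in\{0,1\}$, draw the $m(\vartheta_j)$ independently from $\nu_l$. The probability of any outcome of group $j$ is a polynomial of degree $T$ in $m(\vartheta_j)$. The data therefore have exactly the same law under the two priors. By Chebyshev's inequality, under prior $l$,
$$\Ps\big(|a^\top\vartheta-\tau_l|>E_T/2\big)\le\frac{C}{pE_T^2}\le Cp^{2\alpha-1}\longrightarrow0 .$$
For any estimator $\hat\tau$, the events $\{|\hat\tau-\tau_0|\ge E_T\}$ and $\{|\hat\tau-\tau_1|\ge E_T\}$ cover the sample space. One of them has probability at least $1/2$ under the common law. Under the corresponding prior,
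$$\Ps\big(|\hat\tau-a^\top\vartheta|\ge E_T/2\big)\ge\frac12-Cp^{2\alpha-1}.$$
The supremum over $\Theta$ is at least this average, which proves Theorem~\ref{thm:LB}. \qed

\end{document}
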